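# The Cross-Validated Smooth LASSO Is Sign Consistent in Measure for Stationary Periodic Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical LASSO, when tuned for prediction, is in general not selection consistent. We prove that its functional version, the smooth LASSO (S-LASSO), can behave in the opposite way. The predictor is a stationary Gaussian process on the circle with a smooth, polynomially decaying spectrum, and the errors need only a finite positive variance. The estimator is computed over a Sobolev space, with a roughness penalty of order $m\ge2$ in the argument of the predictor. Fix any continuous coefficient function that has a non-zero, square integrable $m$-th derivative in that argument and whose null region has a boundary of measure zero. If both tuning parameters minimize the ordinary $V$-fold cross-validation error, then the measure of the set on which the estimator has the wrong sign tends to zero in probability. No irrepresentable condition, thresholding step or standard error rule is needed. The prediction error of the same estimator is at most of the order of the minimax rate. For smoother coefficient functions and fine grids, the selected training-fold fits improve on the best smoothing spline by an explicit factor determined by the null region.

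## 1. Introduction

In functional linear regression the predictor, the response or both are curves (Ramsay and Silverman, 2005). This paper concerns the function-on-function model
$$
Y_i(t)=\int_{\mathcal S}X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad t\in\mathcal T,\quad i=1,\dots,n, \tag{1}
$$
where the pairs $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$. The *null region* $N=\{\beta=0\}$ tells which parts of the predictor have no effect on which parts of the response. Finding it is delicate, because the covariance operator of $X$ is compact and the estimation of $\beta$ is therefore ill-posed.

Many estimators with exact zeros are available. For scalar responses, see James et al. (2009), Zhou et al. (2013) and Lin et al. (2017), and the recent Bayesian region selection theory of Zhu et al. (2026). Koltchinskii and Minsker (2014) proved prediction bounds for an $L^1$ penalty over a continuum. Park et al. (2022) combined such a penalty with a derivative penalty in discriminant analysis. Guo et al. (2023) selected whole functional predictors under an irrepresentable-type condition. For model (1), Centofanti et al. (2022) introduced the S-LASSO, which adds an $L^1$ penalty to the smoothing spline criterion, and Bernardi et al. (2023) proposed an alternative. To our knowledge, no selection guarantee in this literature covers tuning by cross-validation.

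The multivariate theory suggests that none should be expected. The cross-validated LASSO predicts well (Homrighausen and McDonald, 2014; Chetverikov et al., 2021). However, the penalty that is best for prediction does not select consistently, even for orthogonal designs (Leng et al., 2006; see also Meinshausen and Bühlmann, 2006). Sign consistency requires an irrepresentable condition (Zhao and Yu, 2006). For independent Gaussian designs with a fixed fraction of non-zero coefficients, even the proportions of false and missed discoveries cannot both vanish (Su et al., 2017). In line with this, Centofanti et al. (2022) caution that minimizing the cross-validation error may cost interpretability, and they recommend a $k$-standard error rule instead.

We show that ill-posedness can remove this conflict. For stationary periodic Gaussian predictors with polynomial spectral decay, plain cross-validation makes the S-LASSO of Section 2 sign consistent in measure (Theorem 1). The same estimator predicts at the minimax rate or faster (Theorem 2). Under further smoothness, its zeros bring a quantifiable gain over the smoothing spline (Theorem 3). All results are for a fixed $\beta$ and hold under conditions C1–C4 of Section 3.

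The mechanism is roughly as follows. Let the eigenvalues of the covariance operator decay like $k^{-2r}$, and let $h$ be the resolution of the smoother. An $L^1$ penalty of size $\lambda$ moves an oscillation at scale $h$ by about $\lambda h^{-2r}$, but it moves a slowly varying function by only about $\lambda$. The noise of the fit oscillates at scale $h$, whereas the sign of $\beta$ is locally constant. There is thus a range of penalties that suppress the noise on $N$ at almost no cost elsewhere, and we prove that cross-validation lands in it. This makes the estimator small on $N$. A separate free-boundary argument, based on the roughness of the noise, shows that it is then exactly zero on most of $N$.

Section 2 defines the estimator, Section 3 states the results and Section 4 concludes. The proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1. The S-LASSO estimator

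Let $\mathcal S=\mathbb R/\mathbb Z$, $\mathcal T=[0,1]$ and $\Omega=\mathcal S\times\mathcal T$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms, and $|U|$ for the Lebesgue measure of $U$. Fix an integer $m\geq2$. For $\theta=(\rho,\lambda)$ and a set $A$ of observations, the S-LASSO estimator minimizes
$$
\frac1{\#A}\sum_{i\in A}\Big\|Y_i-\int_{\mathcal S}X_i(s)u(s,\cdot)\,ds\Big\|^2+\rho\|\partial_s^mu\|^2+2\lambda\|u\|_1 \tag{2}
$$
over $u\in L^2(\mathcal T;H^m(\mathcal S))$. For $\rho>0$ and under C1 below, the criterion is almost surely strongly convex, so the minimizer exists and is unique. The choice $\lambda=0$ gives the smoothing spline estimator.

This is the criterion of Centofanti et al. (2022) with $\lambda_s=n\rho$, $\lambda_L=2n\lambda$ and $\lambda_t=0$, minimized without a B-spline restriction. Scalar-on-function regression is the case in which $\beta$ and $\varepsilon$ do not depend on $t$.

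### 2.2. The cross-validated S-LASSO estimator

Fix $V\ge2$. Split the sample, independently of the data, into folds $I_1,\dots,I_V$ whose sizes differ by at most one. Let $\hat\beta^v_\theta$ be the fit without fold $v$, and let $\hat\beta^0_\theta$ be the fit on the whole sample. Let $\hat\theta$ be any minimizer of
$$
CV(\theta)=\frac1V\sum_{v=1}^V\frac1{\#I_v}\sum_{i\in I_v}\Big\|Y_i-\int_{\mathcal S}X_i(s)\hat\beta^v_\theta(s,\cdot)\,ds\Big\|^2
$$
over a grid $\mathcal R_n\times\Lambda_n$. The final estimator is $\hat\beta_{CV}=\hat\beta^0_{\hat\theta}$.

Let $\Gamma$ be the covariance operator of $X$, acting on the variable $s$. The excess prediction error of $u$ is $\|u-\beta\|_\Gamma^2$, where $\|f\|_\Gamma^2=\langle f,\Gamma f\rangle$. Up to a term that does not depend on $\theta$, cross-validation estimates
$$
\mathcal L(\theta)=\frac1V\sum_{v=1}^V\|\hat\beta^v_\theta-\beta\|_\Gamma^2 .
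$$

## 3. Theoretical Properties of the Cross-Validated S-LASSO Estimator

We work under four conditions. Write $\langle x\rangle=(1+x^2)^{1/2}$.

**C1.** $X$ is a centred stationary Gaussian process on $\mathcal S$, with $\Gamma e^{2\pi iks}=\gamma(k)e^{2\pi iks}$. The function $\gamma:\mathbb R\to(0,\infty)$ is smooth and even. For some $r>1/2$ and $c_\gamma>0$, we have $|x|^{2r}\gamma(x)\to c_\gamma$ as $|x|\to\infty$, and $|\gamma^{(j)}(x)|\le C_j\langle x\rangle^{-2r-j}$ for all $j\ge0$.

**C2.** $\varepsilon$ is a centred random element of $L^2(\mathcal T)$, independent of $X$. Its variance $\sigma^2(t)$ is integrable and positive almost everywhere.

**C3.** $\beta$ is continuous, $0<\|\partial_s^m\beta\|<\infty$, and the boundary of $N$ has measure zero.

**C4.** The grids $\mathcal R_n\subset[1/n,1]$ and $\Lambda_n\subset[0,1]$ are deterministic and have at most polynomially many points. Both contain every power of 2 in $[1/n,1]$, and $0\in\Lambda_n$.

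C1 covers periodic Matérn processes of every smoothness. The inequality $r>1/2$ only says that $X$ is square integrable. C2 allows any dependence in $t$. C3 does not restrict the sign pattern of $\beta$ or how fast $\beta$ approaches zero. The grids in C4 require no knowledge of $r$, $\sigma$ or $\beta$.

The main result is the following, with the convention $\operatorname{sign}0=0$.

**Theorem 1.** *Under C1–C4,*
$$
\big|\{(s,t):\operatorname{sign}\hat\beta_{CV}(s,t)\ne\operatorname{sign}\beta(s,t)\}\big|\to0\quad\text{in probability.}
$$
*The same holds for each training-fold fit $\hat\beta^v_{\hat\theta}$.*

Equivalently, the probability of a sign error at $(s,t)$, integrated over $\Omega$, tends to zero. In particular, the set on which $\hat\beta_{CV}$ is exactly zero differs from $N$ by a set of vanishing measure.

Put $\alpha=m+r$ and $\omega_n=n^{-\alpha/(2\alpha+1)}$. Then $\omega_n^2$ is the minimax prediction rate over Sobolev balls of order $m$ (Cai and Yuan, 2012; Lian, 2015).

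**Theorem 2.** *Under C1–C4, $\|\hat\beta_{CV}-\beta\|_\Gamma^2=O_p(\omega_n^2)$.*

The last result compares the selected fits with smoothing splines that use the same training samples and are tuned by an oracle. Let
$$
\varpi=\iint_{\Omega\setminus N}\sigma^2(t)\,ds\,dt\Big/\iint_\Omega\sigma^2(t)\,ds\,dt .
$$
When $\sigma$ is constant, $\varpi$ is the area of the non-null region.

**Theorem 3.** *Assume C1–C4 and $\beta\in L^2(\mathcal T;H^{2m+r}(\mathcal S))$. Assume also that the largest ratio of consecutive points of $\mathcal R_n$ tends to one. Then*
$$
\mathcal L(\hat\theta)\le\big(\varpi^{4\alpha/(4\alpha+1)}+o_p(1)\big)\min_{1/n\le\rho\le1}\mathcal L(\rho,0).
$$

Under these conditions, the $L^1$ penalty costs nothing to first order when $|N|=0$, and it gives a strict gain when $|N|>0$. This agrees with the pattern in the simulations of Centofanti et al. (2022).

**Remark 1.** Centofanti et al. (2022) state a sign consistency theorem for deterministic tuning. Besides an irrepresentable condition, it requires the spectrum of a B-spline Gram matrix to stay bounded away from zero. For B-splines that sum to one, the trace of that matrix is at most $|\mathcal S||\mathcal T|\,n^{-1}\sum_i\|X_i\|^2$, so the requirement fails as the number of knots grows. Our proofs use the decay of the spectrum instead.

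**Remark 2.** Theorem 1 does not assert exact recovery of $N$, or convergence at each prescribed point. None of the theorems is uniform in $\beta$. They are therefore compatible with the conflict between exact selection and uniformly optimal risk established by Yang (2005). Note also that C3 excludes $\beta\equiv0$.

## 4. Conclusion

Under C1–C4, the tuning that cross-validation chooses for prediction also identifies the null region and the signs of $\beta$, up to a set of vanishing measure. A standard error rule is not needed for this purpose, and neither is an irrepresentable condition.

The proof gives no rate for the sign error. It does not cover non-periodic, non-stationary or non-Gaussian predictors, a roughness penalty in $t$, or the B-spline approximation used in software. These cases remain open.

## Supplementary Material

### A. Notation and preliminary results

All operators act on $s$, for each fixed $t$. We identify a function $A$ on $\mathbb R$ with the Fourier multiplier $e^{2\pi iks}\mapsto A(k)e^{2\pi iks}$, and we write $\|f\|_A^2=\langle f,Af\rangle$. Constants do not depend on $n$ or $\theta$. The interior of $N$ in $\Omega$ is denoted by $N^\circ$.

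For $\theta\in\Theta_n=[1/n,1]\times[0,1]$, set
$$
h=\rho^{1/(2\alpha)},\quad \nu=(nh)^{-1/2},\quad \lambda_0=h^r\nu,\quad \tau=h^{-r}\nu,\quad \eta_n=(n^{-1}\log n)^{1/2}.
$$
Let $\ell$ be the power of 2 in $(h/2,h]$. Define the multipliers
$$
R=(-1)^m\partial_s^{2m},\quad Q=\Gamma+\rho R,\quad P=Q^{-1},\quad G=G_h=(\Gamma+h^{2r})^{-1},\quad J(k)=\langle k\rangle^{-1}.
$$
Treating $|k|\le1/h$ and $|k|>1/h$ separately gives
$$
P\lesssim G\asymp\min(\langle k\rangle,1/h)^{2r},\qquad \sum_kP(k)\lesssim h^{-2r-1},\qquad\sum_k\gamma(k)G(k)\lesssim 1/h. \tag{A.1}
$$
In particular, $\|f\|_P\lesssim\|f\|_G\le h^{-r}\|f\|$ and $h^r\|f\|\le\|f\|_{G^{-1}}\lesssim\|f\|_Q$.

Fix $v\in\{0,\dots,V\}$, which we usually omit from the notation. Let $n_v$ be the size of the corresponding training sample. With sums over that sample, put
$$
\hat\Gamma=\frac1{n_v}\sum X_i\otimes X_i,\qquad \xi(s,t)=\frac1{n_v}\sum X_i(s)\varepsilon_i(t),\qquad \hat\sigma^2(t)=\frac1{n_v}\sum\varepsilon_i(t)^2 .
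$$
Let $\delta=\hat\beta-\beta$, $e=(\hat\Gamma-\Gamma)\delta$ and $b=-\rho PR\beta$. Then $\|b\|_Q^2\le\rho\|\partial_s^m\beta\|^2$. The optimality condition for (2) can be written in two ways:
$$
\rho R\hat\beta+\lambda z=\xi-e-\Gamma\delta,\qquad\qquad \delta=b+P(\xi-e-\lambda z). \tag{A.2}
$$
Here $|z|\le1$ and $z\hat\beta=|\hat\beta|$.

Call a family of positive multipliers *regular* if $|A^{(j)}(x)|\le C_jA(x)\langle x\rangle^{-j}$ for all $j$, uniformly in $\rho\le1$. The multipliers $\Gamma,Q,G,J$ are regular, and so are their products and real powers.

**Lemma 1.**

(a) *If $A,A'$ are regular and $\chi$ is smooth on $\Omega$, then $\|A\chi f\|\le C\|Af\|$ and $\|A'[A,\chi]f\|\le C\|JAA'f\|$.*

(b) *Let $A$ be one of $\Gamma$, $P$, $PR$, $P^2\Gamma R$. If $\chi,\chi'\in C^\infty(\mathcal S)$ have disjoint supports, then $\chi A\chi'$ is bounded between any two Sobolev spaces, uniformly in $\rho$. Moreover, $|b|+|P\Gamma b|\le C\rho$ on each compact subset of $N^\circ$.*

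*Proof.* (a) The bound $|(\log A)'|\le C/\langle x\rangle$ gives
$$
A(k)\le CA(l)\langle k-l\rangle^C,\qquad |A(k)-A(l)|\le CA(l)\langle l\rangle^{-1}\langle k-l\rangle^C .
$$
The Fourier coefficients of $\chi$ decay rapidly, so both claims follow from Young's inequality.

(b) In each case $|A^{(j)}(x)|\le C_j\langle x\rangle^{2\alpha-j}$. Multiplying the convolution kernel of $A$ by $(1-e^{2\pi is})^j$ replaces its Fourier coefficients by their $j$-th differences. Hence the kernel is smooth away from $0$, with bounds uniform in $\rho$. The last claim follows because $b=-\rho PR\beta$, and compact subsets of $N^\circ$ are at a positive distance from the support of $\beta$. ∎

Let $\mathrm E_\varepsilon$ denote expectation given the errors. Given the errors, $\xi$ is Gaussian, and $\xi(\cdot,t)$ has the law of $n_v^{-1/2}\hat\sigma(t)X$. By the law of large numbers in $L^1(\mathcal T)$, we have $\hat\sigma\to\sigma$ in $L^2(\mathcal T)$ in probability. Part (c) of the next lemma is the usual validation bound (compare van der Vaart et al., 2006), stated for differences.

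**Lemma 2.**

(a) *For dyadic $\ell\le1/\log n$, let $F_\ell\ge0$ be a deterministic functional, possibly depending on $n$, that is $C$-Lipschitz for $\|\cdot\|_{G_\ell}$. Then*
$$
\sup_\ell\,(n\ell)^{1/2}\,|F_\ell(\xi)-\mathrm E_\varepsilon F_\ell(\xi)|\to0\quad\text{in probability.}
$$
*The same holds with $(\mathrm E_\varepsilon F_\ell^2)^{1/2}$ in place of the mean.*

(b) *Let $\bar\nu=\max(\nu,\eta_n)$. With probability tending to one, $\|J\xi\|_{\Gamma^{-1}}\le\eta_n$ and, for all $\theta\in\Theta_n$,*
$$
\|\xi\|_G\lesssim\bar\nu,\qquad\|e\|_G\lesssim\bar\nu\|\delta\|_Q,\qquad\|\delta\|_Q^2\lesssim\bar\nu^2+\rho+\lambda. \tag{A.3}
$$

(c) *With probability tending to one, for all grid points $\theta,\theta'$,*
$$
|CV(\theta)-CV(\theta')-\mathcal L(\theta)+\mathcal L(\theta')|\lesssim\eta_n\max_{v\ge1}\|\delta^v_\theta-\delta^v_{\theta'}\|_\Gamma. \tag{A.4}
$$

*Proof.* (a) The conditional covariance of $\xi$ is $n_v^{-1}\Gamma\otimes\hat\Sigma$, where $\hat\Sigma=n_v^{-1}\sum\varepsilon_i\otimes\varepsilon_i$ has trace $\|\hat\sigma\|^2$. Since $\Gamma G\le1$, the Gaussian Poincaré inequality bounds the conditional variance of $(n\ell)^{1/2}F_\ell(\xi)$ by $C\ell\|\hat\sigma\|^2$. The sum of these bounds over $\ell$ tends to zero in probability. Now apply Chebyshev's inequality.

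(b) The first claim follows from Markov's inequality and $\sum_k\langle k\rangle^{-2}<\infty$. The bound on $\|\xi\|_G$ at dyadic scales below $1/\log n$ follows from (a) and (A.1).

We next use a consequence of the deviation bound of Koltchinskii and Lounici (2017). Suppose a centred Gaussian vector has a covariance operator of norm at most 1 and trace at most $x$, where $1\le x\le n$. Then the sample covariance of $n$ copies is within $C(x/n)^{1/2}$ of it in operator norm, with probability at least $1-\exp(-x)$.

Apply this to $G_\ell^{1/2}X$ with $x=C/\ell$, and take a union bound over dyadic $\ell\in[n^{-1/(2\alpha)}/2,1/\log n]$. We obtain $\|G^{1/2}(\hat\Gamma-\Gamma)G^{1/2}\|_{op}\lesssim\nu$ at these scales. Since $G_h$ decreases in $h$, both bounds extend to $\Theta_n$ with $\bar\nu$ in place of $\nu$. The bound on $e$ follows.

Finally, pair the second identity in (A.2) with $Q\delta$ and use $\langle z,\delta\rangle\ge-\|\beta\|_1$:
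$$
\|\delta\|_Q^2\le C(\bar\nu+\bar\nu\|\delta\|_Q+\sqrt\rho)\|\delta\|_Q+\lambda\|\beta\|_1 .
$$
As $\bar\nu\to0$ uniformly on $\Theta_n$, this proves (A.3).

(c) Fix a fold and condition on its training sample. Put $d=\delta_\theta-\delta_{\theta'}$ and $d'=\delta_\theta+\delta_{\theta'}$, and write $X_id=\int X_i(s)d(s,\cdot)\,ds$. Observation $i$ contributes $\langle X_id,X_id'\rangle-2\langle\varepsilon_i,X_id\rangle$ to the difference of validation errors.

The first term has mean $\|\delta_\theta\|_\Gamma^2-\|\delta_{\theta'}\|_\Gamma^2$ and sub-exponential norm at most $C\|d\|_\Gamma\|d'\|_\Gamma$. Given $\varepsilon_i$, the second term is centred Gaussian with variance at most $4\|\varepsilon_i\|^2\|d\|_\Gamma^2$. By (A.3), $\|d'\|_\Gamma\le C$. Bernstein's inequality, the Gaussian tail bound and a union bound over pairs of grid points give (A.4). ∎

**Convention.** It suffices to prove each theorem almost surely along a further subsequence of any given subsequence. For Theorem 2, this means almost sure boundedness of $\|\hat\beta_{CV}-\beta\|_\Gamma/\omega_n$.

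Lemma 2(a) will be applied to only countably many families of functionals, indexed by rational numbers and by cutoffs from a fixed countable set. By a diagonal argument, we pass to a subsequence along which these conclusions, parts (b) and (c), and $\hat\sigma\to\sigma$ all hold almost surely for every $v$. We then fix a realization. **From here on the argument is deterministic**, so it applies to data-dependent tuning parameters.

Whenever $h=O(n^{-c})$ for some $c>0$ and $\lambda\to0$, (A.3) gives
$$
\eta_n=o(\nu),\qquad\|\xi\|_G\lesssim\nu,\qquad\|e\|_G=o(\nu). \tag{A.5}
$$

### B. The tuning parameters selected by cross-validation

We first show that neither parameter is too large.

**Lemma 3.** *We have $\mathcal L(\hat\theta)\lesssim\omega_n^2$. Every sequence in $\Theta_n$ with $\mathcal L(\theta)\lesssim\omega_n^2$ satisfies $\rho+\lambda\lesssim\nu+\omega_n$ and*
$$
h\lesssim n^{-1/(4\alpha+2)},\qquad\rho+\lambda\lesssim h^{r-1/2}\tau,\qquad\nu+\lambda\lesssim h^{\alpha-1/2}. \tag{B.1}
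$$

*Proof.* At a grid point with $\rho\asymp\omega_n^2$ and $\lambda=0$, (A.3) gives $\mathcal L\lesssim\omega_n^2$. The first claim follows from (A.4).

Suppose $\mathcal L(\theta)\lesssim\omega_n^2$. Then each Fourier coefficient of $\hat\beta=\hat\beta^1_\theta$ converges in $L^2(\mathcal T)$ to that of $\beta$. By C3, both $\|\partial_s^m\hat\beta\|$ and $\|\hat\beta\|_1$ are therefore bounded away from zero. Pair the first identity in (A.2) with $\hat\beta$, and note that $\|\hat\beta\|_Q\le C$ by (A.3):
$$
\rho\|\partial_s^m\hat\beta\|^2+\lambda\|\hat\beta\|_1=\langle\xi-e-\Gamma\delta,\hat\beta\rangle\lesssim\nu+\omega_n .
$$

If $\nu\le\omega_n$, this gives $\rho\lesssim\omega_n$. Otherwise $h<n^{-1/(2\alpha+1)}$, so $\rho<\omega_n^2$. In both cases the first bound in (B.1) holds. It implies $\omega_n\lesssim h^{-1/2}\nu=h^{r-1/2}\tau$, which gives the second. Since $1/n\le h^{2\alpha}$, both $\nu$ and $\omega_n$ are at most $h^{\alpha-1/2}$, which gives the third. ∎

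The next lemma shows that a penalty of order $\lambda_0$ or less can be improved. Suppose $|N|>0$. Choose smooth functions $\phi_j:\Omega\to[0,\pi/2]$ with compact support in $N^\circ$ that tend to $\pi/2$ on $N^\circ$. Call $(\chi,\psi)=(\sin\phi_j,\cos\phi_j)$ a *partition*. We discard finitely many $j$, so that $\iint\chi^2\sigma^2\ge\frac12\iint_N\sigma^2$ for every partition. By C3, $\|\psi\mathbf 1_N\|\to0$ as $j\to\infty$.

**Lemma 4.** *Let $|N|>0$. Consider a sequence in $\Theta_n$ such that, for some $c>0$ and $L\geq1$,*
$$
h=O(n^{-c}),\qquad\rho=o(\tau),\qquad\lambda\le L\lambda_0,\qquad\|\Gamma b\|_P\le L\nu .
$$
*Fix an integer $K\ge L$ and let $\lambda'\in[K\lambda_0,2K\lambda_0]$. Let primes refer to the fit at $(\rho,\lambda')$, and put $y=\delta-b$. Then $\|\delta-\delta'\|_\Gamma=O(\nu)$ and, for every partition,*
$$
\|\delta\|_\Gamma^2-\|\delta'\|_\Gamma^2\ge\|\chi\Gamma^{1/2}y\|^2-\big(\epsilon_K+CK^2\|\psi\mathbf 1_N\|+o(1)\big)\nu^2, \tag{B.2}
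$$
$$
\|\chi\Gamma^{1/2}y\|\ge(c_L-o(1))\,\nu. \tag{B.3}
$$
*Here $\epsilon_K\to0$ as $K\to\infty$, and $c_L>0$. The numbers $\epsilon_K$, $c_L$, $C$ do not depend on the partition, and $c_L$, $C$ do not depend on $K$.*

*Proof.* By (A.2) and (A.5), both $y$ and $y'=\delta'-b$ have $Q$-norm at most $CK\nu$. This proves the first claim.

We also have $\|J\xi\|_P\le\eta_n$ and $\sup_kJ(k)P(k)^{1/2}=o(h^{-r})$. Hence
$$
\|Jy\|_Q+\|Jy'\|_Q=o(\nu),\qquad\text{and}\qquad\|Jf\|_P=o(\nu)\ \text{ whenever }|f|=O(\lambda_0). \tag{B.4}
$$
By Lemma 1(a) and (B.4), each exchange of a cutoff with a multiplier below costs $o(\nu)$.

*Step 1: outside the null region.* We have $\|\delta\|+\|\delta'\|\lesssim h^m+K\tau\to0$, because $\tau\le h^{m-1/2}$. So $z$ and $z'$ converge to $\operatorname{sign}\beta$ in $L^2(\Omega\setminus N)$. Also $h^r\|\operatorname{sign}\beta\|_P\to0$, by dominated convergence. Therefore
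$$
\|y-y'-Pf\|_Q=o(\nu),\qquad\text{where } f=(\lambda'z'-\lambda z)\mathbf 1_N,\quad|f|\le3K\lambda_0 .
$$
It follows that
$$
\|\psi\Gamma^{1/2}(y-y')\|\le\|\psi f\|_P+o(\nu)\le(CK\|\psi\mathbf 1_N\|+o(1))\nu .
$$
By Lemma 1(b), $\langle P\Gamma b,\chi^2f\rangle=O(\rho\lambda_0)=o(\nu^2)$. Thus
$$
|\langle\Gamma b,y-y'\rangle|\le\|\Gamma b\|_P\|\psi^2f\|_P+o(\nu^2)\le(CK^2\|\psi\mathbf 1_N\|+o(1))\nu^2 .
$$
Now
$$
\|\delta\|_\Gamma^2=\|b\|_\Gamma^2+2\langle\Gamma b,y\rangle+\|\psi\Gamma^{1/2}y\|^2+\|\chi\Gamma^{1/2}y\|^2,
$$
and likewise for $\delta'$. So (B.2) follows once we show that $\|\chi\Gamma^{1/2}y'\|^2\le(\epsilon_K+o(1))\nu^2$.

*Step 2: the larger penalty removes the noise on $N$.* On the support of $\chi$ we have $y'=\hat\beta'+O(\rho)$, so $z'y'\ge|y'|-O(\rho)$ there. Consequently
$$
\|\chi y'\|_Q^2=\langle Qy',\chi^2y'\rangle+o(\nu^2)\le\langle\xi,\chi^2y'\rangle-\lambda'\|\chi^2y'\|_1+o(\nu^2).
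$$
For rational $a\in(0,1)$, let $\Pi$ be the projection on the frequencies $|k|\le a/\ell$. Write $\xi=\Pi\xi+\xi^>$. We have $\|\chi^2y'\|_Q\le\|\chi y'\|_Q+o(\nu)$ and $\|\chi^2y'\|\le Ch^{-r}\|\chi y'\|_Q$. These give
$$
\|\chi y'\|_Q\le\|\Pi\xi\|_P+Ch^{-r}\|(|\xi^>|-\lambda')_+\|+o(\nu).
$$
The first term is at most $C\|\xi\|_{G_{\ell/a}}\le C\sqrt a\,\nu$.

For the second term, note that $\lambda'\ge Kn^{-1/2}\ell^{r-1/2}$. Given the errors, $\xi^>(s,t)$ is Gaussian with standard deviation at most $Ca^{1/2-r}n^{-1/2}\ell^{r-1/2}\hat\sigma(t)$. The functional
$$
\ell^{-r}\big\|(|\xi^>|-Kn^{-1/2}\ell^{r-1/2})_+\big\|
$$
is $Ca^{-r}$-Lipschitz for $\|\cdot\|_{G_\ell}$. So by Lemma 2(a), with $Z$ standard normal,
$$
\limsup_n\frac{\|\chi y'\|_Q}{\nu}\le C\sqrt a+C\Big(\int_{\mathcal T}\mathrm E\big(Ca^{1/2-r}\sigma(t)|Z|-K\big)_+^2\,dt\Big)^{1/2}.
$$
The right side does not depend on $\chi$. It tends to zero as $K\to\infty$ if $a=a_K\to0$ slowly enough. Since $\|\chi\Gamma^{1/2}y'\|\le\|\chi y'\|_Q+o(\nu)$, this proves (B.2).

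*Step 3: the smaller penalty does not.* On the range of $\Pi$ we have $\Gamma^{1/2}P\asymp\Gamma^{-1/2}\lesssim(a/\ell)^r$ for large $n$. Hence
$$
\|\chi\Gamma^{1/2}y\|\ge\|\Pi\Gamma^{1/2}P\chi(\xi-\lambda z)\|-o(\nu)\ge c\|\Pi\Gamma^{-1/2}\chi\xi\|-CLa^r\nu-o(\nu).
$$
The $k$-th Fourier coefficient of $\chi(\cdot,t)X$ has variance
$$
\sum_l|\hat\chi(l,t)|^2\gamma(k-l)=\gamma(k)\Big(\int_{\mathcal S}\chi^2\,ds+o(1)\Big)\qquad\text{as }|k|\to\infty, \tag{B.5}
$$
uniformly in $t$. Lemma 2(a) therefore gives $\|\Pi\Gamma^{-1/2}\chi\xi\|\ge(c\sqrt a-o(1))\nu$, with $c$ independent of $a$ and of the partition. Because $r>1/2$, we have $c\sqrt a>CLa^r$ for small $a$. This proves (B.3). ∎

**Proposition 1.** *If $|N|>0$, the selected parameters satisfy $\lambda/\lambda_0\to\infty$.*

*Proof.* Suppose that $\lambda=O(\lambda_0)$ along a subsequence. We first show that $B=\|\Gamma b\|_P$ is $O(\nu)$. This needs an argument, because the full bias $\|b\|_\Gamma$ has not been shown to be $O(\nu)$.

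If $\rho<4/n$, then $B\le\|b\|_Q\lesssim\nu$. Otherwise take a grid point $\tilde\rho=c\rho$ with $1/4<c\le1/2$, and let $\tilde b$ be its bias. In terms of the multiplier $x=\rho R\Gamma^{-1}$,
$$
b=-\frac x{1+x}\beta,\qquad b-\tilde b=-\frac{(1-c)x}{(1+x)(1+cx)}\beta,\qquad B^2=\Big\langle\beta,\frac{\Gamma x^2}{(1+x)^3}\beta\Big\rangle .
$$
Comparing multipliers gives
$$
\|b\|_\Gamma^2-\|\tilde b\|_\Gamma^2\ge\langle b-\tilde b,\Gamma b\rangle\ge B^2/2,\qquad\|b-\tilde b\|_\Gamma+\|\Gamma\tilde b\|_P\lesssim B .
$$
By (A.2), the errors at $\hat\theta$ and at $(\tilde\rho,0)$ are within $O(\nu)$ of $b$ and $\tilde b$, respectively, in $Q$-norm. Hence
$$
\mathcal L(\hat\theta)-\mathcal L(\tilde\rho,0)\ge B^2/2-O(\nu B+\nu^2).
$$
By (A.4), the left side is at most $o(\nu)(B+\nu)$. So $B=O(\nu)$.

By (B.1), Lemma 4 now applies with some $L$. Choose first $K$ and then the partition so that $\epsilon_K+CK^2\|\psi\mathbf 1_N\|<c_L^2/2$. Since $1/n\le\lambda_0\to0$, we can take $\lambda'\in\Lambda_n$. Then
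$$
\mathcal L(\hat\theta)-\mathcal L(\rho,\lambda')\ge(c_L^2/2-o(1))\nu^2,
$$
while the error in (A.4) is $o(\nu^2)$. This contradicts the minimality of $CV(\hat\theta)$. ∎

### C. Proof of Theorem 1

In this section $\theta=\hat\theta$, and $v\in\{0,\dots,V\}$ is arbitrary. Let $U=I\times T$ be a closed rectangle inside one of the open sets $\{\beta>0\}$, $\{\beta<0\}$, $N^\circ$. Let $\varsigma$ be the sign of $\beta$ on that set. By C3, finitely many such rectangles cover $\Omega$ up to an arbitrarily small measure. It therefore suffices to prove
$$
|U\cap\{\operatorname{sign}\hat\beta\ne\varsigma\}|\to0. \tag{C.1}
$$

#### C.1. A local error bound

Choose smooth cutoffs $\chi_0,\chi_1,\dots:\mathcal S\to[0,1]$ such that $\chi_0=1$ near $I$ and $\chi_{j+1}=1$ near the support of $\chi_j$. Choose them so that every set $\operatorname{supp}\chi_j\times T$ lies in the same open set as $U$.

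**Lemma 5.** *For every $\epsilon>0$, with norms taken over $\mathcal S\times T$,*
$$
\|\chi_0\delta\|_Q\lesssim\nu+\sqrt\rho+\lambda h^{-\epsilon}.
$$
*If $\varsigma=0$ and $\lambda>0$, then also $\|\chi_0^2\hat\beta\|_1\lesssim\nu^2/\lambda+\rho+\lambda h^{-2\epsilon}$.*

*Proof.* For $\lambda=0$ the claim is immediate from (A.2), so let $\lambda>0$. Put $w=z-\varsigma$ and $\Phi_j=\|\chi_jw\|_P$. On $\operatorname{supp}\chi_j\times T$ we have $w\delta\ge0$, and $w\delta=|\hat\beta|$ if $\varsigma=0$. By (A.2),
$$
\delta+\lambda Pw=f_0,\qquad\text{where } f_0=P(\xi-e)+b-\lambda\varsigma/\gamma(0),\quad\|f_0\|_Q\lesssim\nu+\sqrt\rho+\lambda .
$$

Let $\vartheta=r/(r+1)$, so that $J^2P\lesssim P^\vartheta$. Split $w=\chi_{j+1}w+(1-\chi_{j+1})w$. Lemma 1, Hölder's inequality and $|w|\le2$ give
$$
\|[P,\chi_j]w\|_Q\lesssim\|J\chi_{j+1}w\|_P+1\lesssim\Phi_{j+1}^\vartheta+1 .
$$
Pairing the equation with $\chi_j^2w$, we obtain
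$$
\langle\chi_j^2w,\delta\rangle+\lambda\Phi_j^2\le\langle\chi_j^2w,f_0\rangle+C\lambda\Phi_j(1+\Phi_{j+1}^\vartheta). \tag{C.2}
$$

The first term on the right is at most $C\Phi_j\|f_0\|_Q$. If $\varsigma=0$, it is also at most $C(\Phi_j\nu+\rho)$, by Lemma 1(b). Hence $\Phi_j\lesssim M+\Phi_{j+1}^\vartheta$ with $M=1+(\nu+\sqrt\rho)/\lambda$. If $\varsigma=0$, the same holds with $M=1+\nu/\lambda+\sqrt{\rho/\lambda}$.

Start from the trivial bound $\Phi_j\lesssim h^{-r}$ at a large fixed $j$ and iterate downwards. Since $\vartheta<1$, this gives $\Phi_0+\Phi_1\lesssim M+h^{-\epsilon}$. The first claim follows from the identity $\chi_0\delta=\chi_0f_0-\lambda P\chi_0w+\lambda[P,\chi_0]w$. The second follows from (C.2) with $j=0$. ∎

Take $0<2\epsilon<\min(1,r-1/2)$. By Cauchy–Schwarz, (A.1) and (B.1),
$$
\Big(\int_T\sup_{s\in I}|\delta(s,t)|^2dt\Big)^{1/2}\lesssim h^{-r-1/2}\|\chi_0\delta\|_Q\lesssim h^{m-1-\epsilon}\to0 .
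$$
If $\varsigma\ne0$, then $|\beta|$ is bounded away from zero on $U$. So
$$
|T\setminus T_n|\to0,\qquad\text{where } T_n=\{t\in T:\operatorname{sign}\hat\beta(\cdot,t)=\varsigma\text{ on all of }I\}. \tag{C.3}
$$
This proves (C.1) for $\varsigma\ne0$.

If $\varsigma=0$, then Proposition 1, (B.1) and the identity $\nu^2=\lambda_0\tau$ give
$$
\|\chi_0^2\hat\beta\|_{L^1(\mathcal S\times T)}=o(\tau). \tag{C.4}
$$
It remains to pass from smallness to exact zeros.

#### C.2. Small solutions with rough forcing vanish

Fix an integer $p>2\alpha+r+1$, and let $\mathcal P$ be the space of polynomials of degree less than $p$. For $q\in(0,1)$ and $f\in L^1(0,1)$, define
$$
d_q(f)=\inf\big\{\|u\|_1+\|Ru+\kappa z-f-g\|_1\big\}.
$$
The infimum runs over all $g\in\mathcal P$, all $\kappa\ge0$, all $u\in W^{2m,1}(0,1)$ with $|\{u\ne0\}|\ge q$, and all $z$ with $|z|\le1$ and $zu=|u|$. The functional $d_q$ is positively homogeneous and 1-Lipschitz on $L^1$.

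**Lemma 6.** *If $|\{f=g\}|=0$ for every $g\in\mathcal P$, then $d_q(f)>0$.*

Step 1 of the proof adapts the local energy method for compactly supported solutions (Bernis, 1982; Antontsev et al., 2002). It also uses a standard absorption argument (Giaquinta, 1983).

*Proof. Step 1.* Suppose $u\in W^{2m,1}(-1,1)$ satisfies $uRu+|u|\le\mathcal E|u|$, where $\mathcal E\geq0$ is integrable. We claim that
$$
\int_{-1/2}^{1/2}|u|\le C(\|u\|_1^2+\|\mathcal E\|_1^2). \tag{C.5}
$$
Let $\Psi(\varrho)=\int_{-\varrho}^\varrho(|u^{(m)}|^2+|u|)$. Take $1/2\le\varrho<\varrho'\le1$ and put $d=\varrho'-\varrho$. Multiply the inequality by a cutoff between the two intervals and integrate by parts. With norms on $(-\varrho',\varrho')$, this gives
$$
\Psi(\varrho)\le Cd^{-m}\|u^{(m)}\|\sum_{j<m}\|u^{(j)}\|+\|\mathcal E\|_1\|u\|_\infty .
$$
By the Gagliardo–Nirenberg inequality, for $0<a\le1$,
$$
\|u\|_\infty+\sum_{j<m}\|u^{(j)}\|\le a\|u^{(m)}\|+Ca^{-C}\|u\|_1 .
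$$
Choosing $a$ to be a small multiple of $d^m$ yields
$$
\Psi(\varrho)\le\tfrac12\Psi(\varrho')+Cd^{-C_1}(\|u\|_1^2+\|\mathcal E\|_1^2).
$$
Iterating along $\varrho_i=1-c^i/2$, with $c<1$ and $c^{-C_1}<2$, proves (C.5).

Now suppose that $uRu+\epsilon|u|\le\mathcal E|u|$ on $(x-\varrho_0,x+\varrho_0)$, for some $\epsilon>0$. Set
$$
a(\varrho)=\frac1{\epsilon\varrho^{2m+1}}\int_{x-\varrho}^{x+\varrho}|u|,\qquad\mu=\sup_{\varrho\le\varrho_0}\frac1{\epsilon\varrho}\int_{x-\varrho}^{x+\varrho}\mathcal E .
$$
Applying (C.5) to $u(x+\varrho\,\cdot)/(\epsilon\varrho^{2m})$ gives $a(\varrho/2)\le C_0(a(\varrho)^2+\mu^2)$. If $a(\varrho_0)$ and $\mu$ are at most $1/(2C_0)$, then so is $a(2^{-i}\varrho_0)$ for every $i$. Since $u$ is continuous,
$$
\max\{a(\varrho_0),\mu\}\le1/(2C_0)\quad\Longrightarrow\quad u(x)=0. \tag{C.6}
$$

*Step 2.* Suppose $d_q(f)=0$. Then there are sequences with
$$
Ru_j+\kappa_jz_j=f+g_j+e_j,\qquad\|u_j\|_1+\|e_j\|_1\to0,\qquad|\{u_j\ne0\}|\ge q .
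$$
Put $g_j^\pm=\kappa_j\mp g_j\in\mathcal P$ and $c_j^\pm=1/\max(1,\|g_j^\pm\|_\infty)$. Pass to a subsequence along which $c_j^\pm\to c^\pm$ and $c_j^\pm g_j^\pm\to g^\pm$ uniformly. By the weak $(1,1)$ inequality, we may also assume that the Hardy–Littlewood maximal functions of $e_j$ tend to zero almost everywhere.

The functions $f^\pm=g^\pm\mp c^\pm f$ are non-zero almost everywhere. For $c^\pm>0$ this is the hypothesis, and for $c^\pm=0$ the polynomial $g^\pm$ has norm one. Moreover,
$$
g_j^\pm\mp(f+e_j)=\kappa_j(1\mp z_j)\mp Ru_j\ge\mp Ru_j,
$$
and $Ru_j\to0$ in the sense of distributions. Multiplying by $c_j^\pm$ and passing to the limit gives $f^\pm\geq0$. Hence $f^\pm>0$ almost everywhere.

Let $x$ be a Lebesgue point of $f$ at which the maximal functions tend to zero and $f^\pm(x)>2\epsilon$ for some $\epsilon>0$. Almost every $x$ has these properties. For small $\varrho_0$ and large $j$, we have $c_j^\pm(g_j^\pm\mp f(x))\ge\epsilon$ on $(x-\varrho_0,x+\varrho_0)$. Since $c_j^\pm\le1$, this implies $|g_j+f(x)|\le\kappa_j-\epsilon$ on that interval. Multiplying the equation by $u_j$ gives, on the same interval,
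$$
u_jRu_j+\epsilon|u_j|\le(|f-f(x)|+|e_j|)\,|u_j| .
$$
Take $\varrho_0$ smaller if necessary, and then $j$ large. By (C.6), $u_j(x)=0$ for all large $j$. Dominated convergence now gives $|\{u_j\ne0\}|\to0$, which is a contradiction. ∎

#### C.3. Exact zeros on the null region

Let $\varsigma=0$. For a function $f$ on $\Omega$, let $f_{x,t}\in L^2(0,1)$ be the residual of $y\mapsto f(x+\ell y,t)$ after orthogonal projection on $\mathcal P$. Let $\varphi_\zeta$ be the corresponding residual of $e^{2\pi i\zeta y}$, so that $\|\varphi_\zeta\|_\infty\lesssim\min(1,|\zeta|^p)$. We need two bounds:
$$
\iint\|f_{x,t}\|^2\,dx\,dt\lesssim h^{2r}\|f\|_G^2,\qquad\iint\|(\Gamma f)_{x,t}\|_1\,dx\,dt\lesssim h^{2r}\|f\|_1. \tag{C.7}
$$
The first follows from Parseval's identity in $x$ and (A.1).

For the second, Taylor's formula gives $\iint\|f_{x,t}\|_1\lesssim\min(\|f\|_1,\ell^p\|\partial_s^pf\|_1)$. Split $\gamma$ by a smooth dyadic partition of unity. By C1, the kernel of the $j$-th piece has $L^1$ norm $O(2^{-2rj})$, and its $p$-th derivative has $L^1$ norm $O(2^{(p-2r)j})$. Finally, $\sum_j2^{-2rj}\min(1,(2^j\ell)^p)\lesssim\ell^{2r}$, because $p>2r$.

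*Active cells.* Fix a rational $q\in(0,1)$. Call $(x,t)\in U$ *active* if $\hat\beta(\cdot,t)$ is non-zero on at least a fraction $q$ of $[x,x+\ell]$. At almost every active point, the function $u(y)=\rho\ell^{-2m}\hat\beta(x+\ell y,t)$ is admissible in the definition of $d_q$, with $\kappa=\lambda$. So (A.2) gives
$$
d_q(\xi_{x,t})\le\Delta(x,t):=\|u\|_1+\|e_{x,t}\|_1+\|(\Gamma\delta)_{x,t}\|_1 .
$$
On $\mathcal S\times T$, write $\delta=\chi_0^2\hat\beta+(1-\chi_0^2)\delta$. By Lemma 1(b) and $\|\delta\|_\Gamma\le C$, the second part contributes $O(h^p)$ to $\iint_U\Delta$. By (B.1), $\lambda_0\gtrsim h^{2\alpha+r+1/2}$. Using (C.4), (C.7) and (A.5), we obtain
$$
\iint_U\Delta\lesssim h^{2r}\|\chi_0^2\hat\beta\|_{L^1(\mathcal S\times T)}+h^r\|e\|_G+h^p=o(\lambda_0). \tag{C.8}
$$

*Roughness of the noise.* Given the errors, $n_v^{1/2}\ell^{1/2-r}\xi_{x,t}$ has the law of $\hat\sigma(t)W_\ell$. Here $W_\ell$ is a centred Gaussian element of $L^2(0,1)$ with covariance
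$$
\ell^{1-2r}\sum_k\gamma(k)\,\varphi_{\ell k}\otimes\overline{\varphi_{\ell k}} .
$$
As $\ell\to0$, these Riemann sums converge in trace norm to $c_\gamma\int|\zeta|^{-2r}\varphi_\zeta\otimes\overline{\varphi_\zeta}\,d\zeta$. So $W_\ell$ converges in law to a Gaussian process $W$ with this continuous covariance. We take a measurable version of $W$.

For distinct points $y_0,\dots,y_p$, the divided difference $[y_0,\dots,y_p]W$ has variance
$$
c_\gamma\int|\zeta|^{-2r}\big|[y_0,\dots,y_p]e^{2\pi i\zeta\cdot}\big|^2d\zeta>0 .
$$
By Fubini's theorem, almost surely this divided difference is non-zero for almost every tuple. Since it annihilates $\mathcal P$, the process $W$ almost surely agrees with no element of $\mathcal P$ on a set of positive measure. By Lemma 6, $d_q(W)>0$ almost surely.

For rational $a>0$, consider
$$
F_\ell(f)=(n\ell)^{-1/2}\iint\Big(2-\frac{d_q(f_{x,t})}{a\,n^{-1/2}\ell^{r-1/2}}\Big)_+dx\,dt .
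$$
By (C.7), this functional is $(C/a)$-Lipschitz for $\|\cdot\|_{G_\ell}$. Lemma 2(a) gives
$$
\limsup_n\big|\{(x,t):d_q(\xi_{x,t})\le a\,n^{-1/2}\ell^{r-1/2}\}\big|\le\int_{\mathcal T}\mathrm E\big(2-\sigma(t)d_q(W)/a\big)_+dt .
$$
The right side tends to zero as $a\to0$. Since $n^{-1/2}\ell^{r-1/2}\asymp\lambda_0$, Markov's inequality and (C.8) show that the measure of the set of active points tends to zero.

Averaging over the position $x$ of the cell gives $|U\cap\{\hat\beta\ne0\}|\le q+o(1)$. As $q$ is arbitrary, (C.1) holds for $\varsigma=0$. This completes the proof of Theorem 1. ∎

### D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $\theta=\hat\theta$. Subtract the equations (A.2) for $v=0$ and $v=1$. Monotonicity of the subgradient and (A.5) give $\|\delta^0-\delta^1\|_Q\lesssim\nu$. By Lemma 3, $\|\delta^0\|_\Gamma\lesssim\omega_n+\nu$. It remains to show that $\nu=O(\omega_n)$.

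Suppose instead that $\omega_n=o(\nu)$ along a subsequence. Then $\sqrt\rho=o(\nu)$, and $\lambda\lesssim\nu$ by Lemma 3. Take $v=1$. Fix a non-degenerate rectangle $I\times T$ as in (C.3), and a non-zero smooth function $\chi(s)$ supported in $I$. Let $\Pi'$ be the projection on the frequencies $1/(2\ell)<|k|\le1/\ell$, and set
$$
F_\ell(f)=\int_T\|\Pi'\Gamma^{-1/2}\chi f(\cdot,t)\|_{L^2(\mathcal S)}\,dt .
$$
By Lemma 1(a), $F_\ell(f)\lesssim\|\Gamma^{1/2}Pf\|\le\|f\|_P$. The mean and the root mean square of a Gaussian norm are comparable. So (B.5) and Lemma 2(a) give $F_\ell(\xi)\ge c\nu$.

On the other hand, (A.2) gives
$$
\|\Gamma^{1/2}P(\xi-\lambda z)\|\le\|\delta\|_\Gamma+\|b\|_\Gamma+\|e\|_P=o(\nu).
$$
Hence $F_\ell(\lambda z)\ge c\nu/2$ for large $n$, and $\|\Gamma^{1/2}P\lambda z\|\lesssim\nu$.

For $t\in T_n$, the function $\chi z=\varsigma\chi$ is fixed and smooth. These values of $t$ therefore contribute $o(\lambda)=o(\nu)$ to $F_\ell(\lambda z)$. By Cauchy–Schwarz, the remaining values contribute at most $C|T\setminus T_n|^{1/2}\nu=o(\nu)$. This is a contradiction. ∎

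*Proof of Theorem 3.* Let $n'=n(V-1)/V$, and put
$$
A_\beta=\|R\beta\|^2_{\Gamma^{-1}}\in(0,\infty),\qquad c_*=\int_{\mathbb R}\big(1+(2\pi)^{2m}|x|^{2\alpha}/c_\gamma\big)^{-2}dx,\qquad S=c_*\|\sigma\|^2 .
$$
Consider any sequence with $\lambda=0$ and $h=O(n^{-c})$. Then $h\sum_k(\gamma P)^2(k)\to c_*$. Let $\chi$ be either the constant 1 or the first function of a partition. For each $v\ge1$ and $y=\delta-b$, Lemma 2(a) and (A.5) give
$$
\|\chi\Gamma^{1/2}y\|^2=\frac{c_*\iint\chi^2\sigma^2+o(1)}{n'h}. \tag{D.1}
$$
Lemma 2(a) applies directly when $h/\ell$ is a fixed rational number. The general case follows because multiplying $h$ by $1+\epsilon$ changes $P$ by a relative amount $O(\epsilon)$.

By dominated convergence, $\Gamma^{1/2}b/\rho\to-\Gamma^{-1/2}R\beta$ in $L^2$. The sequence $\Gamma^{1/2}y/\nu$ is bounded, and it tends weakly to zero because $\|Jy\|_Q=o(\nu)$. So $\langle\Gamma b,y\rangle=o(\rho\nu)$, and
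$$
\mathcal L(\rho,0)=(1+o(1))\Big(A_\beta h^{4\alpha}+\frac S{n'h}\Big). \tag{D.2}
$$
Let $M_n(S)$ be the minimum over $h>0$ of the expression in large parentheses. It equals a constant times $(S/n')^{4\alpha/(4\alpha+1)}$. By Lemma 3, (D.2) applies to the minimizer of $\mathcal L(\cdot,0)$. Therefore $\min_\rho\mathcal L(\rho,0)=(1+o(1))M_n(S)$.

Now choose $\rho\in\mathcal R_n$ so that $h$ is asymptotic to the minimizer for $M_n(\varpi S)$. Then $\rho\asymp\nu=o(\tau)$ and $\|\Gamma b\|_P\le\|b\|_\Gamma=O(\nu)$. If $|N|>0$, Lemma 4 applies with $\lambda=0$ and $\lambda'\in\Lambda_n$. Together with (D.1) and (D.2), it yields
$$
\mathcal L(\rho,\lambda')\le A_\beta h^{4\alpha}+\frac{c_*\iint\psi^2\sigma^2}{n'h}+\big(\epsilon_K+CK^2\|\psi\mathbf 1_N\|+o(1)\big)\nu^2 .
$$
Let first $n$, then the index of the partition, and then $K$ tend to infinity. This shows that the minimum of $\mathcal L$ over the grid is at most $(1+o(1))M_n(\varpi S)$. If $|N|=0$, then $\varpi=1$, and the same bound follows from (D.2).

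Since $\eta_n^2=o(M_n(S))$, (A.4) transfers this bound to $\mathcal L(\hat\theta)$. Finally, $M_n(\varpi S)/M_n(S)=\varpi^{4\alpha/(4\alpha+1)}$. ∎
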